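\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\allowdisplaybreaks

\begin{document}
\title{How the Order of Updates Determines the Generalization Error of Multi-stage Gibbs Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage Gibbs algorithm freezes part of a pre-trained hypothesis and resamples the rest once. We study what happens when this step is repeated with different parts frozen, as in block-wise fine-tuning. For losses in $[0,1]$, we determine the worst-case transfer generalization error up to universal constants. Let $m$ be the number of target samples, $\beta$ the inverse temperature per target sample, $k$ the number of stages, $B$ the period of the schedule, and $\Delta$ a KL discrepancy of the pre-trained model. Once $k$, $B$ and $\Delta$ exceed a constant, the answer is
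\[
\min\big\{1,\ \beta\sqrt k,\ \beta B\sqrt{1+\Delta},\ \beta+\sqrt{\Delta/m}\big\}.
\]
No assumption is made on convexity, dimension or mixing. Thus periodic schedules keep the $1/m$ rate of the Gibbs algorithm for all time, but a cyclic sweep through $B$ blocks can overfit by a factor of order $B$ more than a random order. With two blocks, every schedule has rate $1/m$. With three blocks, an aperiodic schedule can degrade the rate to $1/\sqrt m$.
\end{abstract}

\section{Introduction}

Transfer learning adapts a hypothesis trained on plentiful source data to a target task with few samples. A common way to limit over-fitting is to update only part of the hypothesis at a time. One then has to decide which parts to update, in which order, and for how long.

Bu, Aminian, Toni, Rodrigues and Wornell \cite{bu} analyzed two idealized choices. Their $\alpha$-weighted Gibbs algorithm draws the whole hypothesis from a Gibbs posterior. Their two-stage Gibbs algorithm keeps the pre-trained features and draws only the task-specific part. In both cases the generalization error is a scaled conditional symmetrized KL information, and it is $\mathcal O(1/m)$ at fixed temperature. Their aim was to inform the choice among transfer learning algorithms.

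Both algorithms use the target data in a single draw. After a second draw with another part frozen, the output no longer has a Gibbs distribution, and the argument of \cite{bu} stops applying. Two general tools remain. Composition of privacy guarantees \cite{mt,drv} gives a bound of order $\sqrt k/m$, which diverges with the number of stages. Monotonicity of KL divergence \cite{harel} gives a bound that is uniform in $k$ but has order $1/\sqrt m$. Neither distinguishes one schedule from another.

This paper determines when the $1/m$ rate survives. The contributions are the following.
\begin{itemize}
\item We prove matching upper and lower bounds for multi-stage Gibbs algorithms, jointly in the sample size, temperature, number of stages, period and discrepancy (Theorems~\ref{th:up} and~\ref{th:low}).
\item We show that the order of updates affects generalization. Cyclic and random orders can differ by a factor of order $B$ on the same problem. The split into two blocks used in \cite{bu} is the largest for which every order has rate $1/m$ (Corollaries~\ref{co:safe} and~\ref{co:sep}, Theorem~\ref{th:three}).
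\item We prove a sharp perturbation bound for the systematic-scan Gibbs sampler. It holds at every deterministic time and needs neither reversibility nor ergodicity (Theorem~\ref{th:pert}).
\end{itemize}

\section{Problem Formulation}

Let $D_s$ be the source training set. Let $D_t=\{Z_i\}_{i=1}^m$ be an i.i.d.\ target training set, independent of $D_s$. Hypotheses lie in a standard Borel space $\mathcal W$, and the loss satisfies $0\le\ell(w,z)\le1$. We write $L_E(w,\cdot)$ for empirical risks and $L_P(w)=\E\,\ell(w,Z_1)$ for the target population risk. An algorithm with output $W$ has expected transfer generalization error
\[
\gen=\E[L_P(W)-L_E(W,D_t)].
\]

\subsection{Transfer Learning with Multi-stage Gibbs Algorithms}

Fix $\gamma>0$, $0<\alpha\le1$ and a prior $\pi$, which may depend on $D_s$. The $\alpha$-weighted Gibbs posterior is
\[
\mu_{D_t}(dw)\propto e^{-\gamma(1-\alpha)L_E(w,D_s)-\gamma\alpha L_E(w,D_t)}\,\pi(dw).
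\]
We suppress its dependence on $D_s$. Each target sample enters with weight
\[
\beta\triangleq\gamma\alpha/m .
\]

\textbf{Multi-stage Gibbs algorithm:} Pre-training draws $W_0$ from an arbitrary law $\rho_0=P_{W_0|D_s}\ll\pi$. A \emph{schedule} is a sequence of measurable maps $\phi_1,\dots,\phi_k$ on $\mathcal W$, chosen without seeing $D_t$. Stage $j$ freezes $\phi_j$ and resamples the rest:
\[
W_j\sim\mu_{D_t}\big(\,\cdot\mid\phi_j(w)=\phi_j(W_{j-1})\big).
\]
The output is $W_k$. The schedule has \emph{period} $B$ if $\phi_{j+B}=\phi_j$ whenever both are defined. In particular, every schedule has period $k$.

The algorithms of \cite{bu} have $k=1$. A constant $\phi_1$ gives the $\alpha$-weighted Gibbs algorithm. Taking $w=(w_\phi,w_c)$, $\phi_1(w)=w_\phi$, $\alpha=1$ and a product prior gives the two-stage Gibbs algorithm.

\textbf{Block updates:} Suppose that $w=(w_1,\dots,w_B)$. To \emph{update block $j$} is to freeze all the other blocks. The \emph{cyclic order} updates $1,\dots,B,1,\dots,B$, and so on. The \emph{random order} chooses each block independently and uniformly.

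\subsection{Information Measures}

We write $D(\cdot\|\cdot)$ for KL divergence and $I(\cdot\,;\cdot)$ for mutual information. As in \cite[Theorem~6]{bu}, let $\mu^*$ be the posterior obtained on replacing $L_E(w,D_t)$ by $L_P(w)$. The \emph{discrepancy} of the pre-trained model is
\[
\Delta\triangleq\E_{D_s}D(\rho_0\|\mu^*).
\]
It does not depend on $m$, $k$ or the schedule. If $\rho_0$ is the source posterior, proportional to $e^{-\gamma(1-\alpha)L_E(w,D_s)}\pi(dw)$, then $\Delta\le\gamma\alpha$ for every pair of tasks.

The letters $c$ and $C$ denote positive universal constants, which may change between lines.

\section{Related Work}

\textbf{Generalization Error of Gibbs Algorithms:} Bounds of order $1/m$ for a single Gibbs draw appear in \cite{xr,aminian,bu}. Time-uniform bounds for Langevin algorithms, such as \cite{farghly}, use contraction of the dynamics. Harel et al.\ \cite{harel} avoid mixing assumptions and treat any Markov process with a Gibbs stationary law, at rate $1/\sqrt m$. The last term of our bound adapts their argument. The term $\beta\sqrt k$ is the usual composition rate \cite{drv}.

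\textbf{Perturbation and Scan Order:} Standard time-uniform perturbation bounds for Markov chains assume quantitative ergodicity \cite{mitro,rudolf}. Recent bounds for Gibbs samplers assume strong spatial mixing \cite{lin}. He et al.\ \cite{he} showed that the scan order can change the mixing time polynomially. We know of no earlier mixing-free bound for systematic scans that is uniform in time and linear in the perturbation.

\textbf{Products of Conditional Expectations:} Such a product $T$ is known to satisfy $\|T^N-T^{N+1}\|=\mathcal O(1/N)$ on $L^2$ \cite{delyon} and on $L^p$ \cite{ccl}. We need a version with precise dependence on the number of factors and on the initial law. Kopeck\'a, M\"uller and Paszkiewicz \cite{km,kp} used separated time scales to construct divergent products of three projections, and Komisarski \cite{kom} obtained divergence for conditional expectations. Our three-block construction borrows the idea of separating time scales.

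\textbf{Response and Adaptive Over-fitting:} Bounding a response by entropy production is an idea from stochastic thermodynamics \cite{pae}. So is the generation of a current by a cyclic protocol \cite{sn}. Our lower bound combines such a pump with the familiar method of over-fitting by aggregating many weakly correlated signs \cite{dwork}.

\section{Generalization Error of Multi-stage Gibbs Algorithms}

\subsection{Distribution-free Upper Bound}

Define
\[
\Gamma(k,B,\Delta)\triangleq\min\big\{1,\ \beta\sqrt k,\ \beta B\sqrt{1+\Delta},\ \beta+\sqrt{\Delta/m}\big\}.
\]

\begin{theorem}[Proved in Appendix~\ref{ap:up}]\label{th:up}
Every multi-stage Gibbs algorithm with $k$ stages, period $B$ and discrepancy $\Delta$ satisfies
\[
|\gen|\le C\,\Gamma(k,B,\Delta).
\]
\end{theorem}

The new term is $\beta B\sqrt{1+\Delta}$. It has order $1/m$ however long fine-tuning continues. For $k=1$ the theorem recovers the order of \cite[Theorems~4 and~5]{bu} for bounded losses.

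\subsection{Matching Lower Bound}

\begin{theorem}[Proved in Appendix~\ref{ap:low}]\label{th:low}
Let $m$, $\gamma$ and $\alpha$ be arbitrary, and let $k,B,\Delta\ge C$. There is a problem with finite hypothesis and sample spaces, at most $B$ blocks and discrepancy at most $\Delta$, on which the cyclic order satisfies
\[
\gen\ge c\,\Gamma(k,B,\Delta)
\]
after some deterministic number of stages not exceeding $k$.
\end{theorem}

\begin{remark}[Effect of the source]
The distribution-free bounds for one stage do not involve the discrepancy. With many stages, its effect is unavoidable. In the construction, a constant amount of discrepancy pays for about $B^2$ stages. These stages record one sign whose correlation with a given training sample has order $\beta B$. Aggregating about $\Delta$ such signs gives the factor $\sqrt\Delta$.
\end{remark}

\begin{remark}[Sign of the error]
The errors in \cite{bu} are non-negative. This fails with many stages: Proposition~\ref{pr:tree} in Appendix~\ref{ap:low} produces errors of either sign.
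\end{remark}

\subsection{Perturbation Bound for Periodic Schedules}

The main step toward Theorem~\ref{th:up} is a statement about Gibbs samplers alone.

\begin{theorem}[Proved in Appendix~\ref{ap:pert}]\label{th:pert}
Let $\mu$ be a probability measure, and let $\mu'\propto e^{\beta\delta}\mu$ for a function $\delta$ with $|\delta|\le1$. Run a schedule of period $B$ from $\rho_0\ll\mu$, once with the conditionals of $\mu$ and once with those of $\mu'$. For every $k$, the resulting laws satisfy
\[
\mathrm{TV}(\rho_k,\rho_k')\le\beta\min\Big\{\sqrt k,\ CB\sqrt{1+D(\rho_0\|\mu)+D(\rho_0\|\mu')}\Big\}.
\]
\end{theorem}

The proof writes the response to the perturbation as a line integral $\int u\,dg$, where $u$ is the forward density and $g$ is the backward value function. Closing the path after each sweep produces a planar loop, whose area is bounded by entropy production. The closing segments are controlled by showing that the law varies slowly from one sweep to the next.

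\section{Effect of the Order of Updates}

\subsection{Random and Cyclic Orders}

\begin{corollary}[Proved in Appendix~\ref{ap:up}]\label{co:safe}
The bound $|\gen|\le C\beta\sqrt{1+\Delta}$ holds for every $k$ in each of the following cases:
(i) there are two blocks, updated in any order;
(ii) there are any number of blocks, updated in random order.
\end{corollary}

\begin{corollary}[Proved in Appendix~\ref{ap:low}]\label{co:sep}
Let $B\ge10$ and $m\ge C(\gamma\alpha B)^2$. There is a problem with $B$ blocks and $\Delta\le C$ on which the random order has $|\gen|\le C\beta$ at all times, while the cyclic order reaches $\gen\ge cB\beta$.
\end{corollary}

\subsection{Arbitrary Orders}

One might expect the number of blocks, rather than the period, to be the relevant parameter. This fails already for three blocks.

\begin{theorem}[Proved in Appendix~\ref{ap:three}]\label{th:three}
Let $m$, $\gamma$ and $\alpha$ be arbitrary, and let $\Delta\ge C$. Consider all problems with three blocks and discrepancy at most $\Delta$, and all finite deterministic orders of updates. Then
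\[
c\min\{1,\beta+\sqrt{\Delta/m}\}\le\sup\gen\le C\min\{1,\beta+\sqrt{\Delta/m}\}.
\]
\end{theorem}

In particular, three blocks allow an error of order $1/\sqrt m$ however small the target weight $\gamma\alpha>0$ is. Table~\ref{tab} collects these results.

\begin{table}[h]
\caption{Worst-case generalization error when $B,\Delta\ge C$ and $m\ge\max\{(\gamma\alpha B)^2,\Delta\}$. The last four rows allow any number of stages.}
\label{tab}
\centering
\begin{tabular}{ll}
\toprule
\textbf{Schedule} & \textbf{Generalization error}\\
\midrule
One stage (the algorithms of \cite{bu}) & $\Theta(\gamma\alpha/m)$\\
Two blocks, any order & $\mathcal O(\gamma\alpha\sqrt\Delta/m)$\\
$B$ blocks, random order & $\mathcal O(\gamma\alpha\sqrt\Delta/m)$\\
$B$ blocks, cyclic order & $\Theta(\gamma\alpha B\sqrt\Delta/m)$\\
Three blocks, any order & $\Theta(\sqrt{\Delta/m})$\\
\bottomrule
\end{tabular}
\end{table}

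\section{Conclusion}

Repeated freezing and resampling preserves the $1/m$ rate of Gibbs transfer learning when the schedule is periodic. The worst-case price is the period times the square root of the discrepancy. A random order removes the dependence on the number of blocks, while an aperiodic order can lose the rate altogether. These results concern bounded losses and exact conditional sampling. The lower bounds use constructed problems, and the constants are not optimized. It remains open how large the effect of the order is for common network architectures.

\begin{thebibliography}{99}
\bibitem{bu} Y. Bu, G. Aminian, L. Toni, M. Rodrigues and G. Wornell, ``Characterizing and understanding the generalization error of transfer learning with Gibbs algorithm,'' arXiv:2111.01635, 2021.
\bibitem{mt} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' \emph{FOCS}, 2007.
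\bibitem{drv} C. Dwork, G. Rothblum and S. Vadhan, ``Boosting and differential privacy,'' \emph{FOCS}, 2010.
\bibitem{harel} I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry, ``Temperature is all you need for generalization in Langevin dynamics and other Markov processes,'' \emph{NeurIPS}, 2025.
\bibitem{xr} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' \emph{NeurIPS}, 2017.
\bibitem{aminian} G. Aminian, Y. Bu, L. Toni, M. Rodrigues and G. Wornell, ``An exact characterization of the generalization error for the Gibbs algorithm,'' \emph{NeurIPS}, 2021.
\bibitem{farghly} T. Farghly and P. Rebeschini, ``Time-independent generalization bounds for SGLD in non-convex settings,'' arXiv:2111.12876, 2021.
\bibitem{mitro} A. Y. Mitrophanov, ``Sensitivity and convergence of uniformly ergodic Markov chains,'' \emph{J. Appl. Probab.}, 2005.
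\bibitem{rudolf} D. Rudolf and N. Schweizer, ``Perturbation theory for Markov chains via Wasserstein distance,'' \emph{Bernoulli}, 2018.
\bibitem{lin} N. Lin, A. Smith and Y. Q. Zhao, ``Second-order perturbation bounds for Gibbs samplers under strong spatial mixing,'' arXiv:2609.13495, 2026.
\bibitem{he} B. He, C. De Sa, I. Mitliagkas and C. R\'e, ``Scan order in Gibbs sampling: Models in which it matters and bounds on how much,'' arXiv:1606.03432, 2016.
\bibitem{delyon} B. Delyon and F. Delyon, ``Generalization of von Neumann's spectral sets and integral representation of operators,'' \emph{Bull. Soc. Math. France}, 1999.
\bibitem{ccl} G. Cohen, C. Cuny and M. Lin, ``Almost everywhere convergence of powers of some positive $L_p$ contractions,'' \emph{J. Math. Anal. Appl.}, 2014.
\bibitem{km} E. Kopeck\'a and V. M\"uller, ``A product of three projections,'' \emph{Studia Math.}, 2014.
\bibitem{kp} E. Kopeck\'a and A. Paszkiewicz, ``Strange products of projections,'' \emph{Israel J. Math.}, 2017.
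\bibitem{kom} A. Komisarski, ``Compositions of conditional expectations, Amemiya--And\^o conjecture and paradoxes of thermodynamics,'' \emph{J. Funct. Anal.}, 2017.
\bibitem{pae} K. Ptaszy\'nski, T. Aslyamov and M. Esposito, ``Dissipation bounds precision of current response to kinetic perturbations,'' \emph{Phys. Rev. Lett.}, 2024.
\bibitem{sn} N. A. Sinitsyn and I. Nemenman, ``The Berry phase and the pump flux in stochastic chemical kinetics,'' \emph{Europhys. Lett.}, 2007.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' \emph{STOC}, 2015.
\end{thebibliography}

\appendices

\section{Perturbation Bound for Periodic Schedules}\label{ap:pert}

Let $E_j=\E_\mu[\,\cdot\mid\phi_j]$ and $T=E_1\cdots E_B$, so that $T^*=E_B\cdots E_1$. These operators preserve positivity and constants, and they contract every $L^q(\mu)$. Integrals, inner products and norms refer to $\mu$ unless another measure is shown. A \emph{sweep} is one period of the schedule.

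\subsection{The Area of One Sweep}

\begin{lemma}\label{le:loop}
Let $(u,g)$ traverse a closed polygon in $(0,\infty)^2$ with edges parallel to the axes, and put $h=\sqrt{ug}$. Let $x$ be the total variation of $h$ along the edges where $g$ changes. Let $y$ be its total variation along the other edges. Then $|\oint u\,dg|\le4xy$.
\end{lemma}

\begin{proof}
Let $h_0=\min h$ and $F(h)=h^2-2h_0^2\log h$. On an edge where $g$ changes, $dF(h)=u\,dg-h_0^2\,d\log g$. Since $\oint d\log g=0$, the increments of $F(h)$ along these edges sum to $\oint u\,dg$. The polygon is closed, so the increments along the other edges sum to $-\oint u\,dg$. On the polygon,
\[
0\le F'(h)=2(h-h_0)(h+h_0)/h\le4(h-h_0)\le2(x+y).
\]
Hence $|\oint u\,dg|\le2(x+y)\min\{x,y\}\le4xy$.
\end{proof}

Now let $u,g$ be positive functions, bounded away from $0$ and $\infty$. Set $u_0=u$, $u_j=E_ju_{j-1}$, $g_B=g$ and $g_{j-1}=E_jg_j$. Define
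\begin{align*}
X&=\sum_{j=1}^B\int u_j(\sqrt{g_j}-\sqrt{g_{j-1}})^2,&
X'&=\int u(\sqrt g-\sqrt{Tg})^2,\\
Y&=\sum_{j=1}^B\int g_{j-1}(\sqrt{u_j}-\sqrt{u_{j-1}})^2,&
Y'&=\int g(\sqrt u-\sqrt{T^*u})^2.
\end{align*}
At each point of $\mathcal W$, consider the polygon
\[
(u_0,g_0),\ (u_1,g_0),\ (u_1,g_1),\ \dots,\ (u_B,g_B),\ (u_0,g_B),\ (u_0,g_0).
\]
Its integral $\oint u\,dg$ equals
\begin{equation}\label{eq:A}
A=\sum_{j=1}^Bu_j(g_j-g_{j-1})-u\,(I-T)g .
\end{equation}
Each term of the sum has integral zero, because $u_j$ is $\phi_j$-measurable. Lemma~\ref{le:loop} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:area}
|\langle u,(I-T)g\rangle|\le\|A\|_1\le8\sqrt{(BX+X')(BY+Y')}.
\end{equation}

Put $\Phi(u,g)=\int ug\log g$ and $\Psi(u,g)=\int ug\log u$. We use the inequality
\begin{equation}\label{eq:hell}
a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2 .
\end{equation}
Since $u_j$ and $g_{j-1}$ are $\phi_j$-measurable,
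\begin{align}
\Phi(u_j,g_j)-\Phi(u_{j-1},g_{j-1})&=\int u_jg_j\log\frac{g_j}{g_{j-1}}\ge\int u_j(\sqrt{g_j}-\sqrt{g_{j-1}})^2,\label{eq:Phi}\\
\Psi(u_{j-1},g_{j-1})-\Psi(u_j,g_j)&=\int g_{j-1}u_{j-1}\log\frac{u_{j-1}}{u_j}\ge\int g_{j-1}(\sqrt{u_j}-\sqrt{u_{j-1}})^2.\label{eq:Psi}
\end{align}
These inequalities control $X$ and $Y$. To control $X'$ and $Y'$, we add a Poisson number of sweeps and later remove them by deconvolution.

\subsection{Regularity in the Number of Sweeps}

\begin{lemma}\label{le:hyb}
For every integer $M\ge0$, every $L>0$ and every $2\le q<\infty$,
\begin{align}
\|(I-T)T^Me^{-L(I-T)}\|_{q\to q}&\le16\sqrt q\,\Big(\frac B{M+1}+\frac1L\Big),\label{eq:hyb}\\
\|(I-T)T^M\|_{2\to2}&\le\frac B{M+1}.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Let $p=q/(q-1)$, and consider
\[
\Xi(u,g)=q\Phi(u,g)-p\Psi(u,g)=\int ug\log r,\qquad r=g^q/u^p .
\]
We have $ug=u^pr^{1/q}=g^qr^{-1/p}$. Also $r^{1/q}\log r\ge-q/e$ and $r^{-1/p}\log r\le p/e$. So if $\|u\|_p,\|g\|_q\le1$, then $\Xi$ lies in $[-q/e,p/e]$, an interval of length at most $q$.

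Take positive $v,f$, bounded away from $0$ and $\infty$, with $\|v\|_p,\|f\|_q\le1$. For $0\le n\le M$ and $0\le t\le L$, put
\[
u=T^{*n}e^{-t(I-T^*)}v,\qquad g=T^{M-n}e^{-(L-t)(I-T)}f .
\]
For every $(n,t)$, the quantity $\langle u,(I-T)g\rangle$ equals $J\triangleq\langle v,(I-T)T^Me^{-L(I-T)}f\rangle$.

Fix $t$. The sweep with index $n$ leads from $(u,Tg)$ to $(T^*u,g)$, where the next sweep begins. Thus \eqref{eq:Phi} and \eqref{eq:Psi} telescope to give $\sum_n(qX+pY)\le q$.

Fix $n$. Then $\partial_tu=T^*u-u$ and $\partial_tg=g-Tg$. Jensen's inequality and \eqref{eq:hell} give
\begin{align*}
\partial_t\Phi&=\int u\,[T(g\log g)-(Tg)\log g-Tg+g]\ge X',\\
-\partial_t\Psi&=\int g\,[T^*(u\log u)-(T^*u)\log u-T^*u+u]\ge Y'.
\end{align*}
Hence $\int_0^L(qX'+pY')\,dt\le q$.

By \eqref{eq:area}, $|J|\le4q^{-1/2}[q(BX+X')+p(BY+Y')]$. Averaging over $(n,t)$ gives $|J|\le4\sqrt q\,(B/(M+1)+1/L)$. Approximation and splitting $v,f$ into positive and negative parts prove \eqref{eq:hyb}.

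For \eqref{eq:two}, take arbitrary $u,g\in L^2$. Then $\langle u,(I-T)g\rangle=\sum_j\langle u-u_j,g_j-g_{j-1}\rangle$. By Cauchy--Schwarz and Pythagoras, its absolute value is at most
\[
B\,(\|u\|_2^2-\|T^*u\|_2^2)^{1/2}(\|g\|_2^2-\|Tg\|_2^2)^{1/2}.
\]
Apply this to $(T^{*n}v,T^{M-n}f)$, sum over $0\le n\le M$, and use Cauchy--Schwarz again.
\end{proof}

\begin{lemma}\label{le:ritt}
There is a universal $C_0\ge1$ with the following property. Let $H\ge1$, let $\nu\le e^H\mu$ be a probability measure, and let $|f|\le1$. For every $N\ge C_0BH$,
\[
\|(I-T)T^Nf\|_{L^2(\nu)}\le CB\sqrt H/N .
\]
\end{lemma}

\begin{proof}
Put $C_2=1024e^3$ and $\eta=1/(12C_2)$. Define $\epsilon<1/2$ by $(2\epsilon)^{\eta/2}=e^{-10}$. Let $L=\lfloor\epsilon N/B\rfloor$ and $M=N-L$, so that $BL\le2\epsilon M$. For $C_0$ large enough, $\eta L\ge H$ and $L\ge\epsilon N/(2B)$.

Write $((1-z)e^z)^L=\sum_{s\ge1}a_sz^{s-1}$. Substituting $z=I-T$ gives
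\begin{equation}\label{eq:series}
(I-T)T^N=\sum_{s\ge1}a_sR_s,\qquad R_s=(I-T)^sT^Me^{-L(I-T)}.
\end{equation}
For complex $z$ we have $|1-z|^2\le e^{|z|^2-2\,\mathrm{Re}\,z}$, and hence $|(1-z)e^z|\le e^{|z|^2/2}$. Cauchy's estimate on the circles of radii $\sqrt{s/L}$ and $4$ yields
\begin{equation}\label{eq:coef}
|a_s|\le e^{s/2}(L/s)^{(s-1)/2},\qquad |a_s|\le e^{8L}4^{1-s}.
\end{equation}
Let $s_0=\lfloor\eta L\rfloor\ge\eta L/2$.

Suppose that $s\le s_0$. Up to a power of $T$, the operator $R_s$ is the $s$-th power of the operator in \eqref{eq:hyb} with parameters $\lfloor M/s\rfloor$ and $L/s$. Thus $\|R_s\|_{q\to q}\le(32s\sqrt q/L)^s$. Choose $q=2+H/s$. Then $\|\cdot\|_{L^2(\nu)}\le e^{H/q}\|\cdot\|_q\le e^s\|\cdot\|_q$. The first bound in \eqref{eq:coef} gives
\[
|a_s|\,\|R_sf\|_{L^2(\nu)}\le\sqrt{\frac sL}\Big(\frac{C_2(2s+H)}L\Big)^{s/2}\le Cs2^{-s}\frac{\sqrt H}L ,
\]
since $C_2(2s+H)/L\le1/4$. These terms sum to at most $C\sqrt H/L$.

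Suppose that $s>s_0$. Applying \eqref{eq:two} to $s_0$ factors gives
\[
\|R_s\|_{2\to2}\le2^s(Bs_0/M)^{s_0}\le2^s(2\epsilon)^{s_0}\le2^se^{-10L}.
\]
By the second bound in \eqref{eq:coef}, these terms contribute at most $4e^{H/2}e^{-2L}\le4/L$ to \eqref{eq:series}. The total is at most $C\sqrt H/L$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pert}}

Let $\mu_z\propto e^{z\delta}\mu$ and $0\le f\le1$. We show that
\begin{equation}\label{eq:goal}
\Big|\frac d{dz}\E_zf(W_k)\Big|\le\min\big\{\sqrt k,\ CB\sqrt{1+D(\rho_0\|\mu_z)}\big\}.
\end{equation}
The divergence is convex in $z$, so integrating over $[0,\beta]$ proves the theorem. After renaming $\mu_z$, it suffices to treat $z=0$. We also add $1$ to $f$, so that $1\le f\le2$.

\textbf{The derivative.} Put $u_0=d\rho_0/d\mu$, $u_j=E_ju_{j-1}$, $g_k=f$ and $g_{j-1}=E_jg_j$. Under $\mu_z$, stage $j$ maps $g$ to $E_j(e^{z\delta}g)/E_je^{z\delta}$. Its derivative at $0$, in $L^\infty$, is $E_j[\delta(g-E_jg)]$. Therefore
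\begin{equation}\label{eq:der}
\frac d{dz}\E_zf(W_k)\Big|_{z=0}=\sum_{j=1}^k\int\delta\,u_j(g_j-g_{j-1}).
\end{equation}
Moreover,
\begin{equation}\label{eq:qv}
\sum_{j=1}^k\int u_j(g_j-g_{j-1})^2=\int u_kf^2-\int u_0g_0^2\le\mathrm{Var}\,f(W_k)\le1 .
\end{equation}
By Cauchy--Schwarz, any $r$ terms of \eqref{eq:der} contribute at most $\sqrt r$. This proves the first bound in \eqref{eq:goal}.

\textbf{Bounded initial density.} Suppose that $u_0\le e^H$ with $H\ge1$. We claim that \eqref{eq:der} is at most $CB\sqrt H$ in absolute value. By approximation we may take $u_0$ bounded away from zero.

Let $N=\lfloor k/B\rfloor$ and $N_0=\lceil C_0BH\rceil$. If $N\le4N_0$, the bound $\sqrt k$ suffices. Otherwise put $N'=N-N_0$. The stages after the first $N'$ sweeps contribute at most $\sqrt{(N_0+1)B}\le CB\sqrt H$.

Let $U_n=u_{nB}\le e^H$ and $G_n=g_{nB}=T^{N-n}G_N$. Lemma~\ref{le:ritt}, used directly and then by duality, gives
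\begin{align}
\|G_{n+1}-G_n\|_{L^2(U_n\mu)}&\le CB\sqrt H/(N-n-1)&&(n<N'),\label{eq:G}\\
\|U_{n+1}-U_n\|_1&\le CB\sqrt H/n&&(n\ge N_0).\label{eq:U}
\end{align}
Apply \eqref{eq:A} to $(u,g)=(U_n,G_{n+1})$, and index the associated quantities by $n$. The first $N'$ sweeps contribute
\begin{equation}\label{eq:split}
\sum_{n<N'}\int\delta A_n+\sum_{n<N'}\int\delta\,U_n(G_{n+1}-G_n).
\end{equation}

Since $1\le g_j\le2$, inequalities \eqref{eq:qv} and \eqref{eq:G} imply
\[
\sum_nX_n\le1,\qquad\sum_nX_n'\le CB^2H/N_0\le CB .
\]
Inequality \eqref{eq:Psi} with $g=1$ gives $\sum_j\|\sqrt{u_j}-\sqrt{u_{j-1}}\|_2^2\le\int u_0\log u_0\le H$. Hence $\sum_nY_n\le2H$, and the triangle inequality gives $\sum_nY_n'\le2BH$. By \eqref{eq:area} and Cauchy--Schwarz, the first sum in \eqref{eq:split} is at most $CB\sqrt H$ in absolute value.

In the second sum, the terms with $n<N/2$ contribute at most $CB\sqrt H$ by \eqref{eq:G}. Summation by parts bounds the others by
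\[
4+2\sum_{N/2\le n<N'}\|U_{n+1}-U_n\|_1,
\]
which is at most $CB\sqrt H$ by \eqref{eq:U}. This proves the claim.

\textbf{General initial density.} Let $J=\lceil\log\max\{1,u_0(W_0)\}\rceil$ and $p_i=\Prob(J=i)$. Conditioned on $J=i$, the initial density is at most $e^{H_i}$, where $H_i=1+i+\log(1/p_i)$. We have $\E J\le D(\rho_0\|\mu)+2$. Comparison with a geometric law shows that the entropy of $J$ is at most $\E J+1$. Thus $\sum_ip_iH_i\le2D(\rho_0\|\mu)+6$. The derivative is linear in $\rho_0$, so the claim and Jensen's inequality give \eqref{eq:goal}.\qed

\section{Distribution-free Upper Bounds}\label{ap:up}

\begin{proof}[Proof of Theorem~\ref{th:up}]
The function $\Gamma$ is concave in $\Delta$, so we may condition on $D_s$. Put $\kappa=\gamma\alpha$ and $\xi=L_P-L_E(\cdot,D_t)$. Then $\mu_{D_t}\propto e^{\kappa\xi}\mu^*$. For every law $\rho$,
\begin{equation}\label{eq:kl}
D(\rho\|\mu_{D_t})=D(\rho\|\mu^*)-\kappa\,\E_\rho\xi+\log\E_{\mu^*}e^{\kappa\xi}.
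\end{equation}
Every stage preserves $\mu_{D_t}$, so $D(\rho_k\|\mu_{D_t})\le D(\rho_0\|\mu_{D_t})$. Substitute \eqref{eq:kl} and average over $D_t$ to obtain
\[
I(W_k;D_t)\le\E D(\rho_k\|\mu^*)\le\Delta+\kappa\,\gen .
\]
For losses in $[0,1]$, Xu and Raginsky \cite{xr} proved that $\gen^2\le I(W_k;D_t)/(2m)$. Consequently,
\begin{equation}\label{eq:info}
|\gen|\le\beta/2+\sqrt{\Delta/(2m)}.
\end{equation}

Let $W_k'$ be the output after $Z_1$ is replaced by an independent copy $Z_1'$. By symmetry, $\gen=\E[\ell(W_k',Z_1)-\ell(W_k,Z_1)]$. Apply Theorem~\ref{th:pert} with $\delta=\ell(\cdot,Z_1)-\ell(\cdot,Z_1')$. By \eqref{eq:kl}, Jensen's inequality and Hoeffding's lemma, $\E D(\rho_0\|\mu_{D_t})\le\Delta+\beta^2m/8$. It follows that
\[
|\gen|\le\beta\min\big\{\sqrt k,\ CB\sqrt{1+\Delta+\beta^2m}\big\}.
\]
If $\beta^2m\le1$, this gives $|\gen|\le C\beta B\sqrt{1+\Delta}$. If $\beta^2m>1$, the same bound follows from \eqref{eq:info}. Finally, $|\gen|\le1$.
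\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:safe}]
Updating a block twice in succession has the same law as updating it once. So every order on two blocks reduces to one of period two. For the random order, append an independent uniform index $i$ to the hypothesis, under both $\pi$ and $\rho_0$. Alternate between freezing $w$ and freezing $(i,(w_j)_{j\ne i})$. This schedule has period two and the same discrepancy. Apply Theorem~\ref{th:up} in each case.
\end{proof}

\section{Matching Lower Bound}\label{ap:low}

All problems below are finite. The source enters the algorithm only through $\rho_0$ and a reweighting of the prior, and we specify these directly. Formally, the source is a point mass at which the loss is constant, so that $\mu_{D_t}\propto\pi\exp(-\beta\sum_i\ell(\cdot,Z_i))$.

We describe a stage by a partition of the state space: the stage resamples within the current cell. A family of partitions is \emph{connected} if any two states are joined by a chain of intersecting cells.

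\subsection{From Partitions to Blocks}

\begin{lemma}\label{le:blocks}
A finite problem with a connected family of partitions $\mathcal P_1,\dots,\mathcal P_B$ can be represented with $B$ blocks, so that updating block $j$ implements $\mathcal P_j$. The discrepancy and all generalization errors are unchanged.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the state space, and fix $x_0\in\mathcal X$. Block $j$ takes values in the group of vectors in $\mathbb F_2^{\mathcal X}$ whose sum over each cell of $\mathcal P_j$ is zero. Say that $w$ \emph{represents} $x$ if $\sum_jw_j=e_{x_0}+e_x$, where $e_x$ is a unit vector.

By connectedness, every $x$ is represented. Its representatives form a coset of the kernel of the sum map, so their number does not depend on $x$. Spread $\pi(x)$ and $\rho_0(x)$ uniformly over them, and give them the loss of $x$. Give all other $w$ zero mass.

Suppose that $w$ represents $x$. Changing only block $j$ can produce a representative of $x'$ exactly when $x'$ lies in the $\mathcal P_j$-cell of $x$. That representative is unique. So the represented state follows the original chain.
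\end{proof}

For a fixed finite schedule, continuity also allows the prior to be given full support.

\subsection{A Pump with Gain Proportional to Its Period}

Let $b\ge8$, and let $\Theta=\{(2i+1)\pi/(4b):0\le i<4b\}$, viewed as angles. On $\Theta^2$, define
\[
\nu_x(\varphi,y)\propto e^{x\sin(y-\varphi)},\qquad
R_0=\{\cos\varphi>0\},\qquad R_\pm=\{\cos\varphi<0,\ \pm\cos y>0\}.
\]
A \emph{pump round} consists of $b$ stages for $\nu_x$. Stage $j$ freezes $\cos(\varphi-\vartheta_j)$ and $\cos(y-\vartheta_j)$, where $\vartheta_j=2\pi j/b$. There are three useful symmetries.
\begin{itemize}
\item[(a)] Adding $\pi$ to both angles preserves $\nu_x$ and every stage.
\item[(b)] Adding $\pi$ to $y$ preserves the partitions, exchanges $R_\pm$, and changes $x$ to $-x$.
\item[(c)] The map $(\varphi,y)\mapsto(-\varphi,\pi-y)$ preserves $\nu_x$ and exchanges $R_\pm$.
\end{itemize}
By (a) and (c), the regions $R_0,R_+,R_-$ have masses $\frac12,\frac14,\frac14$ for every $x$.

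Define a stochastic matrix $Q=Q(x)$ as follows. Start from $\nu_x(\cdot\mid R_i)$. With probability $\frac12$, run $G$ pump rounds, where $G\ge1$ is geometric with mean $b$. Otherwise draw afresh from $\nu_x$. Let $Q_{ii'}$ be the probability of ending in $R_{i'}$, and put $\psi_i=Q_{i+}-Q_{i-}$. The law $(\frac12,\frac14,\frac14)$ is stationary for $Q$, and
\begin{equation}\label{eq:Q}
Q_{i+}+Q_{i-}\ge\tfrac14,\qquad|\psi_i|\le\tfrac12,\qquad\psi_++\psi_-=-2\psi_0 .
\end{equation}

\begin{lemma}\label{le:pump}
We have $|\psi_0(x)|\le b|x|$ for all $x$. There is a universal $c_0\in(0,1)$ such that $\psi_0(x)\ge c_0bx$ for $0\le x\le c_0/b$.
\end{lemma}

\begin{proof}
Let $F_n(x)$ be the mean of $1_{R_+}-1_{R_-}$ after $n$ rounds started from $\nu_x(\cdot\mid R_0)$. Then $\psi_0=\frac12\E F_G$, and $\psi_0(0)=0$ by (b).

Put $J=nb$. The trajectory consists of $J+1$ draws from conditionals of $\nu_x$. The derivative in $x$ of its log-likelihood is a martingale whose increments have conditional variance at most one. The second derivative is minus the sum of these variances. Thus $|F_n'|\le\sqrt{J+1}$ and $|F_n''|\le2(J+1)$. Averaging over $G$ gives $|\psi_0'|\le b$ and $|\psi_0''|\le2b^2$.

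Write $S=\mathrm{sign}\circ\cos$. The initial density relative to $\nu_x$ is $1+S(\varphi)$. Also $1_{R_+}-1_{R_-}=\frac12(1-S(\varphi))S(y)$, and this function has mean zero under $\nu_x$. By (a), the term containing $S(\varphi)S(y)$ is uncorrelated with the initial $S(\varphi)$. Hence
\[
F_n(x)=\tfrac12\langle S(\varphi),T_x^nS(y)\rangle_{\nu_x},
\]
where $T_x$ is the operator of one round. Apply \eqref{eq:der}, by linearity, with $u_0=S(\varphi)$, $g_J=S(y)$ and $\delta=\sin(y-\varphi)$. Including the derivative of the initial measure, we obtain
\[
2F_n'(0)=\sum_{j=0}^J\int\delta\,u_jg_j\,d\nu_0-\sum_{j=1}^J\int\delta\,u_jg_{j-1}\,d\nu_0 .
\]

At $x=0$, stage $j$ averages each angle independently over its reflection about $\vartheta_j$. So $u_j$ depends only on $\varphi$ and $g_j$ only on $y$, and only their first harmonics contribute. The first harmonic of $S$ is $a\cos$, with $a=2\E_{\nu_0}|\cos\varphi|\ge1$. Put $\varrho=\cos(2\pi/b)$. The first harmonics of $u_j$, $g_{j-1}$ and $g_J$ are, respectively,
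\[
a\varrho^j\cos(\varphi-\vartheta_j),\qquad a\varrho^{J-j}\cos(y-\vartheta_j),\qquad a\cos(y-\vartheta_J).
\]
Since $\int\delta\cos(\varphi-\vartheta)\cos(y-\vartheta')\,d\nu_0=\frac14\sin(\vartheta'-\vartheta)$, it follows that
\[
F_n'(0)=\tfrac18a^2J\varrho^{J-1}\sin(2\pi/b).
\]
This is positive for all $n$, and it is at least $cb$ for $b/2\le n\le b$. Also $\Prob(b/2\le G\le b)\ge1/(2e)$. So $\psi_0'(0)\ge2c_0b$ for a universal $c_0$, and Taylor's theorem finishes the proof.
\end{proof}

\subsection{A Tree of Pumps}

\begin{proposition}\label{pr:tree}
There are universal constants $\omega,c_1\in(0,1)$ and $C_1$ with the following property. Let $b\ge8$ and $K\ge1$ be integers. Let $0<\theta\le1$ and $\beta>0$ satisfy
\[
b\theta\ge\omega,\qquad s\triangleq b\theta\beta\sqrt K\le\omega .
\]
There is a finite problem with $L_P\equiv\frac12$ and discrepancy at most $C_1K$, together with a schedule of $b+2$ connected partitions applied cyclically for at most $C_1Kb^2$ stages, such that $\gen\ge c_1s$ for every sample size $m$ with $b\theta\beta\sqrt m\le\omega$. The same statement holds with $\gen\le-c_1s$.
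\end{proposition}

\begin{proof}
Note that the hypotheses imply $\beta^2m\le1$.

\textbf{Construction.} Consider a binary tree whose vertices of level $j\le K$ are the sign words of length $j-1$. Its leaves are the words of length $K$. The states and their unnormalized prior weights are:
\begin{itemize}
\item a start state $o$, of weight $1$;
\item the states $\{v\}\times\Theta^2$ for each vertex $v$ of level $j\le K$, with total weight $8^j$ spread uniformly;
\item one state for each leaf, of weight $8^K\Lambda$, where $\Lambda=2^KK/(\epsilon\omega)^2$.
\end{itemize}
Here $1/\epsilon$ is a large universal integer, chosen last. Every state also carries an independent \emph{gate}. It equals \textsf{move}, \textsf{reset} or \textsf{idle} with probabilities $\frac1{2b}$, $\frac1{2b}$ and $1-\frac1b$.

Samples are uniform on $\{\pm1\}^K$. The loss is $\frac12-\xi$, where $\xi(o,z)=0$ and
\[
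\xi((v,\varphi,y),z)=\tfrac\theta2z_j\sin(y-\varphi)\ \text{ at level }j,\qquad
\xi(v,z)=\tfrac12\sin\frac{\langle v,z\rangle}{\sqrt K}\ \text{ at a leaf }v .
\]
Thus $L_P\equiv\frac12$, $\mu^*=\pi$ and $\gen=\E\,\xi(W_k,Z_1)$. Start at $o$ with a fresh gate. The discrepancy is the logarithm of the total weight, which is at most $CK$.

A sweep first performs a pump round at the current vertex, doing nothing at $o$ or at a leaf. It then resamples the gate. Its last stage freezes the gate and acts according to its value. For \textsf{idle} it does nothing. For \textsf{reset} it resamples $(\varphi,y)$ at the current vertex. For \textsf{move} it resamples within the cells
\[
\{o\}\cup(\{\text{root}\}\times R_0),\qquad(\{v\}\times R_\pm)\cup(\{v\pm\}\times R_0).
\]
Here $v\pm$ are the children of $v$, and $\{v\pm\}\times R_0$ means the leaf itself when $v\pm$ is a leaf. These $b+2$ partitions are connected.

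At a move, we say that the chain \emph{exits} through its current region and then \emph{enters} through its new one, possibly at the same vertex. Let $S_j=\sum_iZ_{ij}$ and $x_j=\beta\theta S_j/2$. Given an entry at level $j$, the region of the next exit is governed by $Q(x_j)$. A vertex of level $j$ has Gibbs weight $8^jV_j$, where $1\le V_j\le\cosh x_j$. The $V_j$ are independent, and $\E V_j^2\le e^{\beta^2m/2}\le2$.

Let $\tau$ be the sweep of the first exit toward a leaf, and let $\sigma$ be that leaf. Until this exit, the chain depends on the data only through $x_1,\dots,x_K$.

\textbf{Step 1: time to reach a leaf.} Given the data, let $h_j$ be the probability that an exit from level $j$ through $R_\pm$ leads to $\tau$ with no further entry at level $j$. It depends only on $x_j,\dots,x_K$, and $h_K=1$.

For $j<K$, each resampling of the corresponding cell goes up rather than down with odds $V_j/(16V_{j+1})\le V_j/16$. After going down, the chain reaches $\tau$ without resampling that cell again with probability at least $h_{j+1}/4$, by \eqref{eq:Q}. Therefore
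\[
1/h_j\le1+V_j/(4h_{j+1}).
\]
Induction and Jensen's inequality give
\begin{equation}\label{eq:h}
\E[1/h_j]\le2,\qquad\E[h_j\mid x_j]\ge\tfrac12\ \text{ when }|x_j|\le1 .
\end{equation}
Up to $\tau$, the expected number of downward exits from level $j$ is at most $1/h_j$. By \eqref{eq:Q}, the expected number of entries at level $j$ is then at most $4/h_j$. The top cell goes up with odds at most $\frac14$, so $o$ has at most $1/h_1$ expected entries. Averaging over the data, at most $11K$ moves occur up to $\tau$ in expectation. Wald's identity gives
\begin{equation}\label{eq:tau}
\E\tau\le22Kb .
\end{equation}

\textbf{Step 2: law of the leaf.} Fix the data and a vertex $v$ of level $j$. Each exit of its parent toward $v$ starts an excursion, which lasts until the parent is entered again or $\tau$ occurs. The root has a single excursion, lasting until $\tau$. Let $n_j(\pm)$ be the expected number of exits from $v$ through $R_\pm$ in one excursion. It depends on $v$ only through $j$. By the strong Markov property,
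\[
\Prob(\sigma=(v_1,\dots,v_K)\mid D_t)=\prod_jn_j(v_j).
\]
So the signs $\sigma_j$ are independent given the data.

Drop the index $j$, and let $e_0$ be the expected number of entries into $v$ through $R_0$ in one excursion. Then
\begin{equation}\label{eq:bal}
n(\pm)=e_0Q_{0\pm}+(1-h)\big[n(+)Q_{+\pm}+n(-)Q_{-\pm}\big].
\end{equation}
Let $n^*=\max_\pm n(\pm)$. Stationarity of $(\frac12,\frac14,\frac14)$ gives $n^*\le\max\{e_0/2,(1-h)n^*\}$, and so $n^*\le e_0/2$. With \eqref{eq:Q}, this shows that $\Sigma=n(+)+n(-)$ lies in $[e_0/4,e_0]$. Subtracting the two equations \eqref{eq:bal} and using \eqref{eq:Q} yields
\[
(n(+)-n(-))\Big[1-(1-h)\frac{\psi_+-\psi_-}2\Big]=\psi_0\,(e_0-(1-h)\Sigma).
\]
The square bracket lies in $[\frac12,\frac32]$. Hence
\begin{equation}\label{eq:bias}
\E[\sigma_j\mid D_t]=\chi_j\psi_0(x_j),\qquad h_j/2\le\chi_j\le8 .
\end{equation}

\textbf{Step 3: correlation with the sample.} Condition on $(|S_j|)_j$. By symmetry (b), flipping coordinate $j$ of every sample flips $\sigma_j$ in law. So in computing the law of $(\sigma_jZ_{1j})_j$ we may assume that all $S_j\ge0$. Given $(S_j)_j$, the leaf $\sigma$ is independent of $Z_1$. The products $\sigma_jZ_{1j}$ are therefore independent, with means
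\[
r_j=\chi_j\psi_0(|x_j|)\,|S_j|/m .
\]
Lemma~\ref{le:pump} and \eqref{eq:bias} give $|r_j|\le4b\theta\beta S_j^2/m$. They also give $r_j\ge\frac14c_0h_j\,b\theta\beta S_j^2/m$ whenever $|S_j|\le2c_0\sqrt m/\omega$. Since $\E S_j^4\le3m^2$, the complementary event contributes at most $C\omega^2$ to $\E S_j^2/m=1$. For small $\omega$, \eqref{eq:h} now yields
\[
\E r_j\ge c\,b\theta\beta,\qquad\E r_j^2\le48(b\theta\beta)^2 .
\]

Put $t=K^{-1/2}$. The conditional mean of $\sin(t\langle\sigma,Z_1\rangle)$ is $\mathrm{Im}\prod_j(\cos t+ir_j\sin t)$. As a function of $r\in[-1,1]^K$, this vanishes at $0$. Its first partial derivatives there equal $\cos^{K-1}t\,\sin t\ge t/4$, and its second partial derivatives are bounded by $t^2$. Thus, for small $\omega$,
\begin{equation}\label{eq:ideal}
\E\,\xi(\sigma,Z_1)\ge cs-Cs^2\ge2c_1s .
\end{equation}

\textbf{Step 4: stopping at a deterministic time.} Run $N=2Kb/\epsilon$ sweeps, so that $k=N(b+2)$. These contain $K/\epsilon$ moves on average, independently of the data. Among the cells that join a leaf to its parent, let $\zeta$ be the largest conditional Gibbs probability of missing the leaf. Summing over leaves and using Cauchy--Schwarz and Hoeffding's lemma,
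\[
\E\zeta\le\frac1{4\Lambda}\sum_v\E\big[V_Ke^{-\beta\sum_i\xi(v,Z_i)}\big]\le\frac{2^K}\Lambda=\frac{\epsilon^2\omega^2}K .
\]
Let $\mathcal L$ be the event that some resampling of such a cell misses the leaf during the first $N$ sweeps. Then $\Prob(\mathcal L)\le\epsilon$. By \eqref{eq:tau}, $\Prob(\tau>N)\le11\epsilon$. So the variable
\[
F=\xi(W_k,Z_1)-\xi(\sigma,Z_1)
\]
satisfies $\E F^2\le12\epsilon$. We need the stronger fact that $|\E F|$ is small compared with $s$.

Multiply the contribution of $Z_1$ to the Gibbs exponent by $\lambda\in[0,1]$. Step~1 and the estimates just proved hold for every $\lambda$. At $\lambda=0$ the trajectory is independent of $Z_1$, so $\E_0F=0$. Observe the trajectory until the later of stage $k$ and the exit at $\tau$. Let $\mathcal M$ be the derivative in $\lambda$ of its log-likelihood. The state space is finite and $\tau$ has a geometric tail uniformly in $\lambda$, so $\frac d{d\lambda}\E_\lambda F=\E_\lambda[F\mathcal M]$.

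The variable $\mathcal M$ is a sum of martingale increments, each a centered value of $\beta\xi(\cdot,Z_1)$. A cell without a leaf contributes conditional variance at most $\beta^2\theta^2/4$, and at most $(b+2)(\tau+N1_{\mathcal L})$ stages use such cells. A cell joining a leaf to its parent contributes at most $\beta^2\zeta$. All other stages contribute zero. Using $b\theta\ge\omega$, we get
\[
\E_\lambda\mathcal M^2\le\tfrac14\beta^2\theta^2(b+2)\cdot24Kb+\beta^2\omega^2\le9s^2 .
\]
Hence $|\E_1F|\le3s\sqrt{12\epsilon}\le c_1s$ for small $\epsilon$. Together with \eqref{eq:ideal}, this gives $\gen\ge c_1s$. Reversing the sign of $\xi$ at the leaves does not change the law of $\sigma$, and gives $\gen\le-c_1s$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:low} and Corollary~\ref{co:sep}}

\begin{proof}[Proof of Theorem~\ref{th:low}]
By Lemma~\ref{le:blocks}, it suffices to use at most $B$ connected partitions in cyclic order.

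\textbf{The case $\beta^2m\le1$.} Choose
\[
K=\Big\lfloor\min\Big\{\frac\Delta{C_1},\frac k{64C_1}\Big\}\Big\rfloor,\quad
b=\Big\lfloor\min\Big\{B-2,\sqrt{\frac k{C_1K}}\Big\}\Big\rfloor,\quad
\theta=\min\Big\{1,\frac\omega{b\beta\sqrt m}\Big\}.
\]
Then $K\ge1$, $b\ge8$, $b\theta\ge\omega$ and $b\theta\beta\sqrt m\le\omega$. Since $\sqrt{k/m}\ge\beta\sqrt k$,
\[
s=\sqrt K\min\{b\beta,\omega/\sqrt m\}\ge c\min\{\beta\sqrt k,\ \beta B\sqrt\Delta,\ \sqrt{\Delta/m}\}\ge c\,\Gamma .
\]
If $s>\omega$, keep $b$ and $\theta$, and reduce $K$ to the largest value with $s\le\omega$. The value $K=1$ qualifies, so the new $s$ is at least $\omega/2$. In either case Proposition~\ref{pr:tree} applies.

\textbf{A one-stage example.} Let $Z$ be uniform on $\{1,\dots,N\}$, let $w\in\{0,1\}^N$ have a uniform prior, and let $\ell(w,z)=w_z$. Take $\rho_0=\mu^*$ and one stage with nothing frozen. The expected empirical risk is at most $1/(1+e^\beta)$. The expected population risk is at least $(1-m/N)/2$. For large $N$, this gives $\gen\ge c\min\{1,\beta\}$.

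\textbf{The case $\beta^2m>1$.} Let $\eta$ be a small universal constant, and put $J=\lceil\beta^2m/\eta\rceil$. If $\beta^2>\eta$ or $\Delta<C_1J$, then $\Gamma\le C\min\{1,\beta\}$, and the one-stage example suffices. Otherwise take $J$ copies of the problem in Proposition~\ref{pr:tree}, with
\[
b=8,\qquad\theta=\omega/8,\qquad K=\big\lfloor\min\{\Delta/(C_1J),\ k/(64C_1),\ \beta^{-2}\}\big\rfloor\ge1 .
\]
Use product priors, initial laws and partitions. The discrepancy is at most $\Delta$. Each sample selects one copy uniformly and is evaluated on that copy alone. Given the data, the copies evolve independently.

Thus $\gen$ is the average error of one copy at the random sample size $m'=1+\mathrm{Bin}(m-1,1/J)$, with the same $\beta$. When $m'\le\beta^{-2}$, this error is at least $c_1\omega\beta\sqrt K$. The opposite event has probability at most $\beta^2(1+m/J)\le2\eta$. On that event, Theorem~\ref{th:up} bounds the absolute error by $C\beta\sqrt K$, with $C$ independent of $\eta$. For small $\eta$, we conclude that
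\[
\gen\ge c\beta\sqrt K\ge c\min\{\sqrt{\Delta/m},\ \beta\sqrt k,\ 1\}\ge c\,\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:sep}]
Apply Proposition~\ref{pr:tree} with $b=B-2$ and $K=\theta=1$, followed by Lemma~\ref{le:blocks}. Corollary~\ref{co:safe} bounds the error of the random order on the resulting problem.
\end{proof}

\section{Three Blocks with an Arbitrary Order}\label{ap:three}

\begin{lemma}\label{le:sim}
Consider a finite problem with a prior of full support and a finite schedule drawn from connected partitions $\mathcal P_1,\dots,\mathcal P_B$. Its discrepancy and generalization error can be approximated arbitrarily well by a finite problem and schedule with three connected partitions.
\end{lemma}

\begin{proof}
For each state $x$ and each $j\le B$, add states $(x,j,-)$, $(x,j,0)$ and $(x,j,+)$. Give them the loss of $x$ and the unnormalized prior weights
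\[
\eta\epsilon^j\pi(x),\qquad\eta\,\pi(x),\qquad\eta\epsilon^{B+1-j}\pi(x),
\]
where $\eta,\epsilon\in(0,1)$. Keep $\rho_0$ unchanged. The discrepancy increases by at most $3B\eta$. Define three partitions, whose unlisted cells are singletons:
\begin{itemize}
\item $\mathcal A$ has the cells $\{x\}\cup\{(x,j,-):j\le B\}$;
\item $\mathcal B$ has the cells $[x,j]=\{(x,j,-),(x,j,0),(x,j,+)\}$;
\item $\mathcal C$ has the cells $\{(x,j,+):x\in P\}$, for $j\le B$ and $P\in\mathcal P_j$.
\end{itemize}
We use rounds $\mathcal{AB}$ and $\mathcal{CB}$. Observed after each round, the current $\mathcal B$-cell is a Markov chain on the states $x$ and $[x,j]$. Fix $i\le B$ and $\eta$, and let $\epsilon\to0$.

In a round $\mathcal{AB}$, a move into or out of $[x,j]$ has probability $\mathcal O(\epsilon^j)$. Over $\lceil\epsilon^{-i-1/2}\rceil$ rounds, moves involving $j>i$ therefore have vanishing probability. Suppress these moves. The remaining chain on $\{x,[x,1],\dots,[x,i]\}$ is reversible for the Gibbs weights. From each of these states, it is at $x$ after one round with probability at least a constant times $\epsilon^i$. So these rounds converge to the operation $\mathcal F_i$ that resamples within $\{x,[x,1],\dots,[x,i]\}$ and fixes $[x,j]$ for $j>i$.

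In a round $\mathcal{CB}$, the state $[x,j]$ is refreshed with a probability of order $\epsilon^{B+1-j}$ that does not depend on $x$. A refresh replaces it by $[x',j]$, where $x'$ is a Gibbs draw from the $\mathcal P_j$-cell of $x$. So $\lceil\epsilon^{-(B+1-i)-1/2}\rceil$ rounds converge to the operation $\mathcal G_i$ that refreshes $[x,j]$ for $j\ge i$ and fixes all other states.

Alternate $\mathcal F_i$ and $\mathcal G_i$ for $r$ repetitions. As $r\to\infty$, these alternating projections converge to resampling within the connected components of the two partitions. The only index with both $j\le i$ and $j\ge i$ is $j=i$. Hence the component of $x$ consists of the states $x'$ and $[x',j]$ with $j\le i$ and $x'$ in the $\mathcal P_i$-cell of $x$. Resampling there agrees with the original stage $\mathcal P_i$, except with probability at most $B\eta$.

Replace each stage of the original schedule in this way. Choose $\eta$ small, then $r$ large, then $\epsilon$ small. There are finitely many stages and finitely many data sets, so the output laws are approximated uniformly in the data.
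\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
The upper bound follows from \eqref{eq:info}. For the lower bound, choose $k$ and $B$ so large that
\[
\Gamma(k,B,\Delta/2)=\min\{1,\ \beta+\sqrt{\Delta/(2m)}\}.
\]
Take the problem and partitions constructed in the proof of Theorem~\ref{th:low} for these parameters. Apply Lemma~\ref{le:sim} and then Lemma~\ref{le:blocks}.
\end{proof}

\end{document}
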